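# What Monotonicity Is Worth: Sharp Rates for Adaptive Optimization of Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a controlled Markov reward process whose transition probabilities are known functions of an unknown parameter in $[0,1]^d$. We assume known transition rewards, bounded first and second derivatives, and bounded hitting times, but no lower bound on the Fisher information. We determine what is gained when each transition probability is monotone in the parameter. For $d\ge2$, the minimax regret over $n$ transitions has order $n^{(D+2)/(D+4)}$. Here $D=d-1$ if monotonicity is assumed in every coordinate, and $D=d-\frac12$ if it is assumed in some but not all, however many. The least expected norm of the average-reward gradient has order $n^{-1/(D+4)}$, with a lower bound whose control dimension grows with $n$. For a single monotone parameter, the two rates are $\sqrt{n\log n}$ and $n^{-1/4}$. All bounds match up to constants. The upper bounds do not depend on the number of states or the control dimension, and place no limit on computation.

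## INTRODUCTION

Simulation-based gradient methods (Marbach and Tsitsiklis, 2001) tune a Markov reward process without solving a dynamic program, but they use its transition law. The paper from which we start, called the source below, allows that law to contain one unknown scalar. It assumes that every transition probability is strictly monotone in this scalar, and combines recursive likelihood estimation with gradient steps. It states an estimation rate of $n^{-1/2}$ and convergence to a stationary point. We ask how fast any method can be under such an assumption, and how much of the benefit survives with several parameters.

Classical adaptive control of Markov chains is concerned with asymptotic behavior (Mandl, 1974; Borkar and Varaiya, 1979). The closest finite-time results assume that the parameter can be learned at a prescribed speed. Broder and Rusmevichientong (2012) obtain logarithmic regret for well-separated scalar demand models. Atan et al. (2018) obtain $\tilde O(\sqrt n)$ regret for finitely many arms whose means are monotone in one scalar, with Hölder inverses. Theocharous et al. (2018) obtain $\tilde O(\sqrt n)$ Bayesian regret for scalar Markov models whose posterior concentrates at a parametric rate. Monotonicity alone implies none of these conditions.

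General theories bound regret through the eluder dimension or the star number (Russo and Van Roy, 2013; Hanneke and Yang, 2015; Foster et al., 2021). They lose logarithmic factors, and the complexity must be computed for each class. The standard bounds for monotone link functions fail when the slope can vanish (Li et al., 2022). Dong et al. (2021) show that local optimization can be much easier than global optimization when rewards are noiseless. We know of no earlier rates for the monotone classes considered here.

We find those rates exactly. Without monotonicity, our arguments give the baseline $D=d$, an exponent familiar from smooth continuum-armed bandits (Liu et al., 2021). The main finding is that **one monotone coordinate removes half a dimension, further ones remove nothing, and the last one removes the other half.** For $d=2$, the regret is $n^{2/3}$, $n^{7/11}$ or $n^{3/5}$ with zero, one or two monotone coordinates. The half comes from a packing argument for convex bodies and their polars.

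For $d=1$, we give one fixed process that satisfies the source's Assumptions 1–4. On it, no algorithm beats the gradient rate $n^{-1/4}$ uniformly in the parameter. We also give an algorithm that attains this rate.

We first state the model and the theorem. We then treat identification, use it for optimization, and close with the examples that prove the lower bounds.

## MARKOV REWARD PROCESSES WITH MONOTONE PARAMETERS

A chain on $\{1,\dots,N\}$ moves with probabilities $p_{ij}(u,\theta^*)$. The control $u\in\mathbb R^K$ is tunable, and $\theta^*\in\Theta=[0,1]^d$ is unknown. A transition from $i$ to $j$ earns $r_{ij}(u)$. The functions $p$ and $r$ are known.

The source's numerical example has rewards of this form, although its general model lets rewards depend freely on $\theta$. Some restriction is needed when only transitions are observed. Otherwise $\theta$ could have a large effect on rewards and an arbitrarily small effect on the data.

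Fix $L\ge1$, $\tau\ge4$ and $1\le k\le d$.

**Assumption 1.** Every matrix $P(u,\theta)$ is irreducible and aperiodic. From any state, the expected time of the next visit to a fixed state $i^*$ is at most $\tau$.

**Assumption 2.** The functions $p$ and $r$ are twice differentiable. Along any unit direction in $(u,\theta)$, the first and second derivatives of each row $p_i$ have $\ell_1$ norm at most $L$, and those of $r_{ij}$ have modulus at most $L$. Also $|r_{ij}-r_{11}|\le L$, and $r_{11}$ is bounded above.

**Assumption 3.** For each $a\le k$ there are signs $\sigma^a_{ij}\in\{\pm1\}$ such that $\sigma^a_{ij}p_{ij}(u,\theta)$ is nondecreasing in $\theta_a$, for all $u$ and all values of the other coordinates.

The source's monotonicity assumption implies Assumption 3 with $d=k=1$, since by continuity a strict direction cannot change with $u$.

Let $\pi(u,\theta)$ be the stationary distribution, and put
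$$Q_{ij}=\pi_ip_{ij},\qquad \lambda(u,\theta)=\sum_{i,j}Q_{ij}(u,\theta)r_{ij}(u),\qquad \lambda^*(\theta)=\sup_u\lambda(u,\theta).$$
The *gap* of $u$ is $\lambda^*(\theta^*)-\lambda(u,\theta^*)$.

An algorithm knows $n$, chooses a control before each of $n$ transitions, and returns a control $\hat u$. It may randomize. We consider three losses:
$$E|\nabla_u\lambda(\hat u,\theta^*)|,\qquad E[\text{gap of }\hat u],\qquad n\lambda^*(\theta^*)-E[\text{total reward}].$$
For each, take the supremum over $\theta^*$, then the infimum over algorithms, then the supremum over models satisfying Assumptions 1–3, with any $N$ and $K$. Call the results $\mathsf G_n$, $\mathsf V_n$ and $\mathsf R_n$.

Throughout, $c$, $C$ and implied constants depend only on $d,L,\tau$. Set
$$D=d-1\ \text{ if }k=d,\qquad D=d-\tfrac12\ \text{ if }k<d.$$

**Theorem 4.** *For all sufficiently large $n$, the following hold.*

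*(a) If $d\ge2$, then*
$$\mathsf G_n\asymp n^{-1/(D+4)},\qquad \mathsf V_n\asymp n^{-2/(D+4)},\qquad \mathsf R_n\asymp n^{(D+2)/(D+4)}.$$

*(b) If $d=k=1$, then*
$$\mathsf G_n\asymp n^{-1/4},\qquad \mathsf V_n\asymp\sqrt{\log n/n},\qquad \mathsf R_n\asymp\sqrt{n\log n}.$$

*The lower bounds hold with at most three states, strict monotonicity, and all transition probabilities at least $1/4$. Those for $\mathsf V_n$ and $\mathsf R_n$ hold with $K=1$. The one for $\mathsf G_n$ uses $K$ growing with $n$ in (a), and a single model for all $n$ in (b).*

### Stationary Statistics

A *statistic* with control $u$ is a function $f(\theta)=\sum_{i,j}Q_{ij}(u,\theta)\varphi_{ij}$, where $|\varphi_{ij}|\le1$. In particular, $\lambda(u,\cdot)=r_{11}(u)+Lf_u$ for a statistic $f_u$.

For $z\in\Theta$ and an array with $|a_{ij}|\le\frac12$, define
$$[u,z,a](\theta)=\sum_{i,j}\pi_i(u,\theta)\big(p_{ij}(u,\theta)-p_{ij}(u,z)\big)a_{ij}.$$
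This is the statistic with $\varphi_{ij}=a_{ij}-\sum_lp_{il}(u,z)a_{il}$.

**Lemma 5.** *Let $f$ be a statistic with control $u$, and let $W=2+4\tau$.*

*(i) The first and second derivatives of $\pi$ and $Q$ along unit directions have $\ell_1$ norm at most $C$.*

*(ii) For each $z$ there are weights $w_{ij}\in[0,W]$ such that $f-f(z)=2W\,[u,z,w/(2W)]$.*

*(iii) Hold $u$ for $t$ transitions, from any state. The sum of $\varphi$ along the path, minus $tf(\theta^*)$, has mean $O(1)$ and second moment $O(t)$.*

*Proof.* Let $|b_i|\le1$. The expected sum of $b-\pi b$ until the next visit to $i^*$ gives a solution of $(I-P)v=b-\pi b$ with $|v_i|\le2\tau$. Taking $b=\operatorname{sign}x$ shows that
$$\|x\|_1\le2\tau\|x(I-P)\|_1$$
for row vectors $x$ of sum zero. Apply this to $\pi'(I-P)=\pi P'$ and $\pi''(I-P)=2\pi'P'+\pi P''$ to obtain (i).

For (ii), take $b_i=\sum_jp_{ij}(u,z)\varphi_{ij}$, and let $v$ be the solution for $P(u,z)$. Then
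$$\sum_{i,j}\pi_i(u,\theta)\big(p_{ij}(u,\theta)-p_{ij}(u,z)\big)(\varphi_{ij}+v_j)=f(\theta)-f(z).$$
Adding $W/2$ to every weight leaves the sum unchanged.

For (iii), take $z=\theta^*$. The terms $\varphi_{i_si_{s+1}}-f(\theta^*)+v_{i_{s+1}}-v_{i_s}$ are bounded martingale differences. ∎

Let $H$ be a constant bounding the first and second derivatives of all statistics, and the second derivatives of $\lambda$ in $u$. We also use an inequality of Glaeser (1963). If $F\ge0$ on $\mathbb R^K$ has second derivatives bounded by $H'$, then
$$|\nabla F|^2\le2H'F.\tag{1}$$
It follows by evaluating $F$ at $u-\nabla F(u)/H'$.

## IDENTIFICATION

We estimate all statistics of a given set of controls, instead of estimating $\theta^*$. Let $h$ be a power of $1/2$ and let $\varepsilon=h^2$. A *reference* assigns a number $\bar f$ to each statistic $f$ under consideration.

### How Many Parameter Values Can Hide

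To a point $\theta$ and a statistic $f$ with control $u$, we attach a *probe* $\Pi(\theta,f)$. It consists of $f$ and at most $2^d$ other statistics.

* If $k=d$, take $w$ from Lemma 5(ii) with $z=\theta$. For each $\sigma\in\{\pm1\}^d$, include $g_\sigma=[u,\theta,a^\sigma]$. Here $a^\sigma_{ij}=w_{ij}/(2W)$ if $(\sigma^1_{ij},\dots,\sigma^d_{ij})=\sigma$, and $a^\sigma_{ij}=0$ otherwise.
* If $k<d$, include $g_y=[u,y,\sigma^1/2]$ for each vertex $y\in\Theta$ of the cube $\theta+[-h,h]^d$.

Let $A$ be a large constant, fixed in the next proof. A *star* is a list of pairs $(\theta_l,f_l)$, with probes $\Pi_l$, such that
$$|f_l(\theta_l)-\bar f_l|>A\varepsilon,\qquad |g(\theta_m)-\bar g|\le\varepsilon\quad\text{for all }g\in\Pi_l,\ m\ne l.\tag{2}$$
This is a variant of the notion behind the star number.

**Lemma 6.** *For every reference, a star has at most $Ch^{-D}$ members.*

*Proof.* Suppose the star has $M\ge2$ members. The constants $C$ in this proof do not depend on $A$.

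*Step 1: a cube of side $h$ contains at most $d+1$ points.* Any $d+2$ points have an affine dependence $\sum\alpha_m=0$, $\sum\alpha_m\theta_m=0$, which we scale so that $\alpha_l=\max|\alpha_m|=1$. If they lie in one cube, Taylor's theorem gives
$$\Big|\sum_m\alpha_m\big(f_l(\theta_m)-\bar f_l\big)\Big|\le C\varepsilon .$$
By (2), $A\le d+1+C$, which is false for large $A$.

*Step 2: the case $k=d$.* Fix $l$ and some $m\ne l$. We have $f_l-f_l(\theta_l)=2W\sum_\sigma g_\sigma$, with $g_\sigma\in\Pi_l$. For large $A$, some $\sigma$ therefore has $|g_\sigma(\theta_m)|>2\varepsilon$. By (2), this $g_\sigma$ has the same strict sign at all points of the star other than $\theta_l$.

By Assumption 3, $g_\sigma$ is nonnegative on the closed orthant with apex $\theta_l$ and direction $\sigma$, and nonpositive on the opposite orthant. One of these two orthants thus contains no other point of the star.

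Partition $\Theta$ into cubes of side $h$. For each $\sigma$, the cubes form at most $dh^{-(d-1)}$ diagonal chains in direction $\sigma$, as in Linial and Saks (1985). In each chain, at most one cube contains a point whose $\sigma$-orthant is free of other points. Step 1 gives $M\le(d+1)2^dd\,h^{-(d-1)}$.

*Step 3: the case $k<d$.* Discard the points within $h$ of the boundary of $\Theta$. By Step 1 there are $O(h^{-(d-1)})$ of them, and the rest still form a star. With $\mathbb B$ the unit ball, define
$$Y_l=\operatorname{conv}\big(h\mathbb B\cup\{\pm\nabla g(\theta_l):g\in\Pi_m,\ m\ne l\}\big),$$
$$Z_l=\{v:|x\cdot v|\le\varepsilon\text{ for all }x\in Y_l\}\subset h\mathbb B .$$
By John's theorem, $\mathcal E\subset Y_l\subset\sqrt d\,\mathcal E$ for some centered ellipsoid $\mathcal E$. Since $Z_l$ is $\varepsilon$ times the polar of $Y_l$, it follows that
$$\operatorname{vol}Y_l\cdot\operatorname{vol}Z_l\ge ch^{2d}.\tag{3}$$
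We claim that
$$\sum_l\operatorname{vol}Y_l\le C,\qquad\sum_l\operatorname{vol}Z_l\le8h.\tag{4}$$
Given these, the Cauchy–Schwarz inequality yields $cMh^d\le C\sqrt h$, which proves the lemma.

*The first bound in (4).* We use smoothness, in the manner of Federer's (1959) estimates for sets of positive reach. Let $t=1/(H+6)$. Suppose a point $x$ lies in $\theta_l+tY_l$ for all $l$ in a set $I$. By Carathéodory's theorem,
$$x-\theta_l=t\big(\nabla G_l(\theta_l)+b_l\big),\qquad|b_l|\le h .$$
Here $G_l$ is a linear combination of at most $d+1$ statistics from probes other than $\Pi_l$, with absolute coefficients summing to at most one.

Call a pair $\{l,m\}\subset I$ exceptional if $G_l$ uses $\Pi_m$ or $G_m$ uses $\Pi_l$. There are at most $(d+1)|I|$ such pairs. For any other pair, put $\delta=\theta_m-\theta_l$. By (2), $|G_l(\theta_m)-G_l(\theta_l)|\le2\varepsilon$, so
$$|\nabla G_l(\theta_l)\cdot\delta|\le2\varepsilon+H|\delta|^2/2 .$$
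The same holds with $l$ and $m$ exchanged. Hence
$$|\delta|^2=(x-\theta_l)\cdot\delta-(x-\theta_m)\cdot\delta\le t\big(4h^2+H|\delta|^2+2h|\delta|\big),$$
which forces $|\delta|\le h$. By Step 1, only $O(|I|)$ pairs are this close. Thus $\binom{|I|}2\le C|I|$, and $|I|\le C$. The sets $\theta_l+tY_l$ have bounded overlap and lie in a fixed ball, so the first bound follows.

*The second bound in (4).* Here we use monotonicity. Let
$$Z_l^+=\{v\in Z_l:(f_l(\theta_l)-\bar f_l)\,\nabla f_l(\theta_l)\cdot v\ge0\}.$$
This set has at least half the volume of $Z_l$. For $z\in\theta_l+Z_l^+$, Taylor's theorem gives
$$|f_l(z)-\bar f_l|\ge(A-H)\varepsilon,\qquad|g(z)-\bar g|\le(2+H)\varepsilon\quad(g\in\Pi_m,\ m\ne l).\tag{5}$$

We show that a line parallel to the first axis meets at most two of the sets $\theta_l+Z_l^+$. Otherwise, after relabeling, it contains points $z_l\in\theta_l+Z_l^+$, $l=1,2,3$, with nondecreasing first coordinates. Let $u$ be the control of $f_2$, and let $g=[u,z_2,\sigma^1/2]$.

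Write $z_2=\sum_y\alpha_yy$ as a convex combination of the vertices of $\theta_2+[-h,h]^d$. Assumption 2 gives $|g-\sum_y\alpha_yg_y|\le C\varepsilon$ throughout $\Theta$, where $g_y\in\Pi_2$. By (5),
$$g(z_3)-g(z_1)\le C\varepsilon .$$
On the other hand, Assumption 3 gives $g(z_3)\ge0$. Together with Lemma 5(ii) and (5), it also gives
$$-2g(z_1)=\sum_i\pi_i(u,z_1)\|p_i(u,z_1)-p_i(u,z_2)\|_1\ge\frac{|f_2(z_1)-f_2(z_2)|}W\ge\frac{(A-2-2H)\varepsilon}W .$$
These inequalities are incompatible for large $A$.

Each such line therefore meets the sets in total length at most $4h$. Integrating over the lines gives $\sum_l\operatorname{vol}Z_l^+\le4h$. ∎

### Recursive Identification of All Statistics

Fix a set $U$ of controls, a reference for their statistics, and a finite set $X\subset\Theta$. Call $\theta\in X$ *far* if $|f(\theta)-\bar f|>A\varepsilon$ for one of these statistics.

**Lemma 7.** *There is an integer $\Lambda\ge4$ of order $h^{-D}$, independent of $U$, $X$ and the reference, with the following property. Some finitely supported distribution $\nu$ on the statistics of $U$ satisfies*
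$$\nu\{g:|g(\theta)-\bar g|>\varepsilon\}\ge1/\Lambda\quad\text{for every far }\theta .$$

*Proof.* Give each far point a witnessing statistic and the associated probe. Say that a probe detects $\theta$ if one of its members has $|g(\theta)-\bar g|>\varepsilon$. Let $M$ be an integer bound from Lemma 6.

Take any distribution on the far points. Let $q$ be the probability that the probe of one draw detects an independent draw. Make $2M$ draws, and delete one member of every ordered pair of distinct draws in which the first detects the second. What remains is a star. Taking expectations gives $2M-4M^2q\le M$, so $q\ge1/(4M)$.

By the minimax theorem, some random probe detects each far point with probability at least $1/(4M)$. Choose one of its members uniformly. ∎

Suppose now that $X$ contains a point $\theta^\circ$ at which every statistic of $U$ is within $\varepsilon/20$ of its value at $\theta^*$. By Lemma 5(i), a grid with $O(\varepsilon^{-d})$ points always suffices. We use this grid when $D>0$.

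**Proposition 8.** *Let $0<\delta\le1/2$. Using only controls in $U$, one can produce a reference such that, with probability at least $1-\delta$,*
$$|\bar f-f(\theta^*)|\le(A+1)\varepsilon\quad\text{for all statistics $f$ of }U .$$
*The number of transitions is always at most $C\varepsilon^{-2}\omega\log(1/\delta)$. Here $\omega=\varepsilon^{-D/2}$ if $D>0$, and $\omega=\log(2|X|)$ if $D=0$. Controls are held for blocks of at least $\varepsilon^{-2}$ transitions.*

*Proof.* A *query* of $f$ holds its control for $C\varepsilon^{-2}$ transitions and returns the empirical mean of $\varphi$. Call the answer correct if it is within $\varepsilon/10$ of $f(\theta^\circ)$. By Lemma 5(iii), this has probability at least $0.9$ given any past. The median of $O(\log(1/\eta))$ queries is incorrect with probability at most $\eta$.

It suffices to find, with probability at least $2/3$ and $O(\omega)$ queries, a reference for which $\theta^\circ$ is not far. The pointwise median of $O(\log(1/\delta))$ such references then proves the proposition.

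*The case $D=0$.* Here $\Lambda=O(1)$, and we adapt noisy binary search (Burnashev and Zigangirov, 1974). Give each point of $X$ weight one, and run $t=\lceil42\Lambda\log(2|X|)\rceil$ rounds.

In each round, let the reference consist of the weighted medians of the statistics. Draw $g$ from $\nu$, and query it with error probability $\eta=1/(42\Lambda)$. If the answer differs from $\bar g$ by more than $\varepsilon/2$, *update*: halve the weights of all $\theta$ for which $g(\theta)$ is not strictly on the same side of $\bar g$ as the answer.

An update multiplies the total weight by at most $3/4$. The weight of $\theta^\circ$ is halved only after an incorrect answer. Hence the expected number of updates is at most $3.5(\log|X|+\eta t)$.

Whenever $\theta^\circ$ is far, an update has probability at least $1/(2\Lambda)$. The expected number of such rounds is therefore at most $7\Lambda(\log|X|+\eta t)\le t/3$. Return the reference of a uniformly random round.

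*The case $D>0$.* Now $\log|X|=O(\log\Lambda)$. We save a logarithm by making each expensive discovery shrink $X$ by a power of $\Lambda$. This idea comes from noiseless query learning (Hegedüs, 1995).

A *careful query* of $g$ is the median of $\ell=O(\log\Lambda)$ queries. It is followed by deletion from $X$ of every $\theta$ with $g(\theta)$ more than $\varepsilon/10$ from the answer. There will be $O(\Lambda)$ careful queries, so we choose $\ell$ to make all of them correct with probability at least $0.9$. On that event $\theta^\circ$ is never deleted. If $X$ becomes empty, we stop.

Each round starts by setting $v=|X|$ and taking medians over $X$ as the reference. It has two stages.

1. While some $g$ has $|g(\theta)-\bar g|>\varepsilon/2$ at more than $v/\sqrt\Lambda$ remaining points, query it carefully. If the answer is within $0.4\varepsilon$ of $\bar g$, all these points are deleted. Otherwise the survivors lie strictly on one side of the median, so $|X|\le v/2$, and we start a new round. This stage makes at most $\sqrt\Lambda+1$ careful queries.
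2. Search, as described below, for a careful answer more than $0.6\varepsilon$ from its reference value. If one is found, the stopping rule of stage 1 ensures that $|X|\le v/\sqrt\Lambda$, and we start a new round. Otherwise return the reference.

There are $O(\log\Lambda)$ rounds, so stage 1 uses $O(\sqrt\Lambda\log^2\Lambda)=O(\Lambda)$ queries in total. Stage 2 is entered at most $s=O(1)$ times.

Call $g$ a *suspect* if $|g(\theta^\circ)-\bar g|>0.7\varepsilon$. A correct careful query of a suspect completes the search. To find one, first make careful queries of $\lceil\sqrt\Lambda\rceil$ draws from $\nu$. Then take $\Lambda$ further draws, and query each repeatedly. Score $+1$ when the answer is more than $0.85\varepsilon$ from $\bar g$, and $-1$ otherwise. Abandon the draw when its total becomes negative. If it survives $\ell$ queries, query it carefully.

Suppose $\theta^\circ\in X$ is far. If suspects have $\nu$-mass at least $\Lambda^{-1/2}$, the first batch contains one with probability at least $1-e^{-1}$.

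Otherwise consider the second batch. A non-suspect has score drift at most $-0.8$, so it receives at most $1.25$ scoring queries in expectation. A careful query at most doubles the cost of a draw. The batch thus has expected cost at most $2.5\Lambda+2\ell\sqrt\Lambda\le C\Lambda$, and we truncate it at $10C\Lambda$.

With probability at least $1-e^{-1}$, some draw has $|g(\theta^\circ)-\bar g|>\varepsilon$. For that draw $9^{-\text{total}}$ is a supermartingale, so it survives with probability at least $8/9$. Truncation costs at most $0.1$ in probability.

In either case a suspect is carefully queried with probability at least $0.4$. A constant number of repetitions lowers the probability of a miss to $1/(10s)$. The whole procedure succeeds with probability at least $0.8$ and uses $O(\Lambda)$ queries. ∎

## ADAPTIVE OPTIMIZATION

### Approaching the Global Optimum

We use successive elimination (Even-Dar et al., 2006). Let $U_0$ be the set of controls with $\lambda(u,0)\ge\lambda^*(0)-5L$. Changing $\theta$ changes $\lambda$ by at most $2L$. So $U_0$ contains every control of gap at most $L$, and its members have gap at most $9L$.

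In phase $j=1,\dots,J$, apply Proposition 8 to $U_{j-1}$ and the grid, with $\varepsilon_j=4^{-j}$ and $\delta_j=8^{-(J-j+1)}$. Put $\hat\lambda(u)=r_{11}(u)+L\bar f_u$ and $C_0=L(A+1)$, and keep
$$U_j=\Big\{u\in U_{j-1}:\hat\lambda(u)\ge\sup_{U_{j-1}}\hat\lambda-3C_0\varepsilon_j\Big\}.$$
After phase $J$, choose any $\hat u\in U_J$ and use it for the remaining time.

While the phases succeed, the supremum of $\lambda(\cdot,\theta^*)$ over $U_j$ remains $\lambda^*(\theta^*)$, and all gaps in $U_j$ are at most $5C_0\varepsilon_j$. If the first failure occurs in phase $i$, all later gaps are $O(\varepsilon_i)$, because the sets are nested. Since $\sum_i\delta_i\varepsilon_i\le C\varepsilon_J$, any control chosen from $U_j$ has expected gap $O(\varepsilon_j)$.

Let $\omega_j$ be the value of $\omega$ in phase $j$. That phase lasts at most $n_j=C\varepsilon_j^{-2}\omega_j(J-j+1)$ transitions. Thus
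$$\sum_jn_j\le C\varepsilon_J^{-2}\omega_J,\qquad\sum_jn_j\varepsilon_j\le C\varepsilon_J^{-1}\omega_J .$$
Take the largest $J$ for which the first bound is at most $n$. Then $\varepsilon_J\asymp n^{-2/(D+4)}$ if $D>0$, and $\varepsilon_J\asymp\sqrt{\log n/n}$ if $D=0$.

The expected gap of $\hat u$ is $O(\varepsilon_J)$. By Lemma 5(iii), the regret of a block is at most its length times the gap of its control, plus $O(1)$. The total regret is therefore $O(n\varepsilon_J)$. Finally, (1) applied to the gap gives $E|\nabla_u\lambda(\hat u,\theta^*)|=O(\sqrt{\varepsilon_J})$.

This proves all the upper bounds in Theorem 4 except the gradient bound in (b), where a logarithm remains to be removed.

### Stationary Points with One Parameter

Let $d=k=1$. Put $\rho_u(\theta,z)=\|Q(u,\theta)-Q(u,z)\|_1$, which is the largest difference of a statistic with control $u$. Let $s_u(\theta)\le C$ be the $\ell_1$ length of the curve $Q(u,\cdot)$ on $[0,\theta]$.

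**Lemma 9.** *For all $u,\theta,z$,*
$$\rho_u(\theta,z)\le|s_u(\theta)-s_u(z)|\le C\rho_u(\theta,z),\qquad|\nabla_u\lambda(u,\theta)-\nabla_u\lambda(u,z)|^2\le C\rho_u(\theta,z).$$

*Proof.* Let $\Gamma_u(\theta,z)=\sum_i\pi_i(u,\theta)\|p_i(u,\theta)-p_i(u,z)\|_1$. Lemma 5(ii) gives $\rho_u\le W\Gamma_u$, and the triangle inequality gives $\Gamma_u\le2\rho_u$.

Take $\theta=z_0<\dots<z_t=z$. By monotonicity,
$$\rho_u(\theta,z_l)\le W\Gamma_u(\theta,z)\le2W\rho_u(\theta,z).$$
Replace $\pi(u,z_l)$ by $\pi(u,\theta)$ in each $\Gamma_u(z_l,z_{l+1})$. The resulting terms telescope, again by monotonicity, so
$$\sum_l\Gamma_u(z_l,z_{l+1})\le\Gamma_u(\theta,z)+2W\rho_u(\theta,z)\sum_lL(z_{l+1}-z_l)\le C\rho_u(\theta,z).$$
This proves the first claim.

The signs in Assumption 3 do not depend on $u$, so $\Gamma_u(\theta,z)$ has bounded second derivatives in $u$. Apply (1) to the two nonnegative functions
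$$LW\,\Gamma_u(\theta,z)\pm\big(\lambda(u,\theta)-\lambda(u,z)\big),$$
and subtract their gradients. ∎

Write $|I|_u$ for the increase of $s_u$ over a closed interval $I$. We need two operations.

*Localization.* Suppose $U$ is finite, $|I|_u\le4\Delta$ for $u\in U$, and $\Delta=O(1)$. Choose a power $\varepsilon'$ of $1/4$ of order $c\Delta$. A set $X$ of $O(|U|)$ points divides $I$ into pieces of $s_u$-length at most $\varepsilon'/20$ for every $u\in U$. Apply Proposition 8 with this set.

Let $I'$ be the convex hull of the points of $I$ at which all statistics of $U$ are within $(A+1)\varepsilon'$ of the reference. If there are none, let $I'$ be a single point of $I$. For small $c$, Lemma 9 gives $|I'|_u\le\Delta$ on $U$. If $\theta^*\in I$, then $\theta^*\in I'$ with probability at least $1-\delta$. The cost is at most $C\Delta^{-2}\log(2|U|)\log(1/\delta)$ transitions.

*Rounded gradient steps.* For each $u$ and each multiple of $\varepsilon$ in the range of $s_u$, fix a point where $s_u$ takes that value. Let $z(u,\theta)$ be the point for the largest multiple not exceeding $s_u(\theta)$, and put
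$$\mathcal T_\theta u=u+H^{-1}\nabla_u\lambda(u,z(u,\theta)).$$
As $\theta$ ranges over $I$, this takes at most $|I|_u/\varepsilon+2$ values. Taylor's theorem and Lemma 9 give
$$\lambda(\mathcal T_\theta u,\theta)-\lambda(u,\theta)\ge\frac{|\nabla_u\lambda(u,\theta)|^2}{2H}-C\varepsilon.\tag{6}$$

**Proposition 10.** *If $d=k=1$, then $C\varepsilon^{-2}$ transitions suffice to find $\hat u$ with $E|\nabla_u\lambda(\hat u,\theta^*)|^2\le C\varepsilon$.*

*Proof.* We accumulate distance penalties, as in the variational principle of Borwein and Preiss (1987), and measure distance in gradient steps.

Put $\Delta_j=4^j\varepsilon$. Let $J$ be the least index with $\Delta_J\ge\max\{5,\sup_us_u(1)\}$. At levels $j=J,\dots,0$ we keep an interval $I_j$, a control $u_j$, and a known penalty $\operatorname{pen}_j:\mathbb R^K\to[0,\infty]$. Start with $I_J=[0,1]$, $\operatorname{pen}_J=0$, and a control $u_J$ of gap at most $9L$.

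Let $\operatorname{dist}_j(u)$ be the least number of steps $\mathcal T_\theta$ leading from $u_j$ to $u$, where each step may use any $\theta\in I_j$. It is infinite if there is no such path. Set
$$\mathcal B_j=\{u:\operatorname{dist}_j(u)\le4L\,8^j\},\qquad F_j=\lambda(\cdot,\theta^*)-\operatorname{pen}_j .$$
We maintain $|I_j|_u\le\Delta_j$ on $\mathcal B_j$. Whenever $\theta^*\in I_j$, we also maintain
$$F_j(u_j)\ge\sup F_j-2L\Delta_j.\tag{7}$$
Both conditions hold at level $J$.

Let $j\ge1$. Each point of $\mathcal B_j$ has at most $4^j+2$ successors, so $\log(2|\mathcal B_j|)\le Cj8^j$. Localize on $\mathcal B_j$, with $\Delta=\Delta_{j-1}$ and $\delta=8^{-j}$, to obtain $I_{j-1}$. This costs $Cj^22^{-j}\varepsilon^{-2}$ transitions, and these costs sum to $O(\varepsilon^{-2})$.

Next put $\operatorname{pen}_{j-1}=\operatorname{pen}_j+2^{-j}\varepsilon\operatorname{dist}_j$, and pick $z\in I_{j-1}$. Let $u_{j-1}$ maximize $\lambda(\cdot,z)-\operatorname{pen}_{j-1}$ over the finite set $\{\operatorname{dist}_j\le2L\,8^j\}$. Then $\mathcal B_{j-1}\subset\mathcal B_j$, which preserves the first condition.

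Suppose $\theta^*\in I_{j-1}$. A control outside the finite set receives an extra penalty above $2L\Delta_j$. By (7), it is worse than $u_j$ for $F_{j-1}$. Inside the set, replacing $\theta^*$ by $z$ changes $\lambda$ by at most $L\Delta_{j-1}$. Hence (7) holds at level $j-1$.

Return $\hat u=u_0$. Let $j$ be the least index with $\theta^*\in I_j$. For $1\le l\le j$, the maximization that defines $u_{l-1}$ takes place in $\mathcal B_j$ and uses a point $z\in I_j$. Therefore $F_{l-1}(u_{l-1})\ge F_l(u_l)-2L\Delta_j$, and
$$F_j(u_0)\ge F_0(u_0)\ge\sup F_j-2L(j+1)\Delta_j .$$
The step $\mathcal T_{\theta^*}$ increases $\operatorname{dist}_l$ by at most one for each $l>j$. It thus increases $\operatorname{pen}_j$ by at most $\varepsilon$. By (6),
$$|\nabla_u\lambda(u_0,\theta^*)|^2\le C(j+1)4^j\varepsilon .$$
Each value of the index $j$ has probability at most $8^{-j}$. Summing over $j$ completes the proof. ∎

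Taking $\varepsilon\asymp n^{-1/2}$ gives $\mathsf G_n\le Cn^{-1/4}$.

## EXAMPLES THAT ATTAIN THE BOUNDS

In every example, all rows of the transition matrix are equal. The expected reward of a transition under $u$ is then $\lambda(u,\theta^*)$. So the regret is $n$ times the expected gap of the control used at a uniformly random time, and a lower bound on $\mathsf V_n$ gives $n$ times that bound on $\mathsf R_n$.

Let $\psi$ be a smooth bump supported in the open ball of radius $1/2$, with $0\le\psi\le1$, $\psi(0)=1$ and $|\nabla\psi|\le3$. We use the same letter in every dimension. The constant $\kappa\le1/4$ is small enough, depending on $d$, that Assumption 2 holds and all transition probabilities are at least $1/4$. Assumption 1 then holds as well.

### A Two-State Process

Let the next state be 1 with probability $\frac12+\kappa b(u,\theta)$, and let
$$r_{ij}(u)=\mathbf 1\{j=1\}-\sqrt{1+|u|^2},\qquad u\in\mathbb R^M .$$
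Put $a_l(x)=x_l/\sqrt{1+|x|^2}$. We have $\sum_la_l^2\le1$ and $|\nabla a_l|\le1$, and the second derivatives of $a_l$ are bounded independently of $M$. Coordinate directions are used for a similar purpose by Dong et al. (2021).

**Lemma 11.** *Let $M\ge4$ and $h\le1$. Suppose that $\theta_1,\dots,\theta_M$ satisfy, for all $u$,*
$$\nabla_ub(u,\theta_l)=h(\nabla a_l)(u/h),\qquad\frac1M\sum_lb(u,\theta_l)^2\le\frac1{2n}.$$
*Then every algorithm has $E|\nabla_u\lambda(\hat u,\theta^*)|\ge\kappa h/4$ for some $\theta^*=\theta_l$.*

*Proof.* With $x=u/h$,
$$\nabla_u\lambda(u,\theta_l)=\kappa h\nabla a_l(x)-\frac{hx}{\sqrt{1+h^2|x|^2}} .$$
If $|x|\ge1$, its norm is at least $h(2^{-1/2}-\kappa)\ge\kappa h/2$. If $|x|<1$ and $x_l^2\le|x|^2/2$, its component orthogonal to $x$ has norm at least $\kappa h/2$. A smaller gradient therefore requires $u\in\mathcal U_l=\{u_l^2>|u|^2/2\}$. These sets are disjoint.

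Let $\mathbb P_l$ be the law of the experiment under $\theta_l$, and $\mathbb P_0$ its law when the states are fair coin flips. The divergence of one transition is at most $4\kappa^2b^2$. By the chain rule,
$$\frac1M\sum_l\operatorname{KL}(\mathbb P_0\|\mathbb P_l)\le2\kappa^2\le\frac18 .$$
Pinsker's inequality gives $\frac1M\sum_l\mathbb P_l(\hat u\in\mathcal U_l)\le\frac1M+\frac14\le\frac12$. ∎

### Several Parameters

Let $d\ge2$. We choose a background $b_0(\theta)$ with zeros $\theta_1,\dots,\theta_M$ at mutual distances at least $h$, and set
$$b(u,\theta)=b_0(\theta)+h^2\sum_la_l(u/h)\,\psi\big((\theta-\theta_l)/h\big).$$
The bumps have disjoint supports, bounded second derivatives, and slopes in $\theta$ at most $3h$. A background slope of $4h$ therefore gives strict monotonicity. Hiding a bump behind a compensating slope is a known device; see Zuo (2026).

For $k=d$, take
$$b_0(\theta)=4h\sum_{a\le d}\big(\theta_a-\tfrac12\big).$$
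Its zero set is a hyperplane through the center of $\Theta$, which holds $M\ge ch^{-(d-1)}$ separated points.

For $k<d$, we fold the zero set along the last coordinate:
$$b_0(\theta)=4h\sum_{a<d}\big(\theta_a-\tfrac12\big)+2dh\sin\big(\theta_d/\sqrt h\big).$$
The second derivatives are at most $2d$, and $b$ is strictly increasing in the first $d-1$ coordinates. The linear term has modulus less than $2dh$. So above every point of an $h$-grid in those coordinates, there are zeros spaced $2\pi\sqrt h$ apart in $\theta_d$. This gives $M\ge ch^{-(d-1/2)}$.

In both cases,
$$\frac1M\sum_lb(u,\theta_l)^2\le\frac{h^4}M\le Ch^{D+4}.$$
With $h=cn^{-1/(D+4)}$, Lemma 11 proves the lower bound on $\mathsf G_n$.

For the other losses, take $K=1$, replace $a_l(u/h)$ by $\psi(u-l)$, and drop the control cost. Under $\theta_l$, the gap is $\kappa h^2$ outside the interval $|u-l|<1/2$. These intervals are disjoint, and the divergence calculation is unchanged. Hence $\mathsf V_n\ge\kappa h^2/2$, which completes Theorem 4(a).

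With no monotone coordinate, $b_0=0$ allows $M\asymp h^{-d}$. This matches Step 1 of Lemma 6, with probes consisting of $f$ alone, and gives the baseline $D=d$.

### One Parameter

For the gradient, take $K=4$. Let $\Psi$ be smooth and nondecreasing, zero on $(-\infty,0]$, constant on $[5,\infty)$, and with $\Psi'\ge4$ on $[1/2,9/2]$. With $h_j=2^{-j}$, define
$$B(x,t)=\Psi(t)+\sum_{l=1}^4a_l(x)\psi(t-l),\qquad b(u,\theta)=e^{-1/\theta^2}+\sum_{j\ge10}h_j^2\,B\Big(\frac u{h_j},\frac{\theta-1/j}{h_j}\Big),$$
and $b(u,0)=0$.

The $j$th term is locally constant unless $\theta\in[1/j,\,1/j+5h_j]$. These intervals are disjoint, so the first and second derivatives are bounded. Near $\theta=0$, both $b$ and its gradient are $O(2^{-1/\theta})$, so $b$ is twice differentiable there too. It is strictly increasing in $\theta$. This fixed process satisfies the source's Assumptions 1–4.

At the four points $\theta_l=1/j+lh_j$, we have $|b|\le Ch_j^2$ and $\nabla_ub=h_j(\nabla a_l)(u/h_j)$. Choosing $h_j$ of order $cn^{-1/4}$ in Lemma 11 gives $\mathsf G_n\ge cn^{-1/4}$.

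In particular, no estimator has mean error $O(n^{-1/2})$ uniformly in $\theta^*$ for this process. Maximizing $\lambda$ at such an estimate would give an expected gradient norm of $O(n^{-1/2})$.

For the value, take three states, $K=1$, and $\theta_l=lh$ for $1\le l\le M=\lfloor1/h\rfloor$. Put
$$\alpha=h^2\theta+5h^2\sum_l\psi(u-l)\arctan\frac{\theta-\theta_l}h,\qquad\beta=h^2\sum_l\psi(u-l)\,\psi\Big(\frac{\theta-\theta_l}h\Big).$$
Let the next state have probabilities
$$\tfrac13+\kappa(\alpha+\beta),\qquad\tfrac13+\kappa(\alpha-\beta),\qquad\tfrac13-2\kappa\alpha,$$
and let it earn $\frac12$, $-\frac12$ and $0$, respectively. Since $\partial_\theta\alpha>|\partial_\theta\beta|$, all three probabilities are strictly monotone.

Here $\lambda=\kappa\beta$. Under $\theta_l$, the gap is $\kappa h^2$ unless $|u-l|<1/2$. Every transition law is within $O(h^2)$ of uniform, so each $\mathbb P_l$ has divergence at most $Cnh^4$ from the experiment with uniform transitions. By Fano's inequality, the average probability of returning a control in the correct interval is at most
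$$\frac{Cnh^4+\log2}{\log M}.$$
For $h^4=c\log n/n$ and large $n$, this is at most $1/2$. Thus $\mathsf V_n\ge c\sqrt{\log n/n}$, and Theorem 4 is proved. ∎

## CONCLUSIONS

With known transition rewards, monotonicity in one scalar parameter permits global optimization with regret $\sqrt{n\log n}$ and stationarity at rate $n^{-1/4}$. Neither rate can be improved in the worst case. With several parameters, monotonicity lowers the effective dimension by one when it holds in every coordinate, and by exactly one half when it holds in only some.

The procedures are much heavier than the source's recursion, since they need unrestricted computation with the model. Their constants may grow exponentially with $d$. Apart from the scalar gradient example, the hard models depend on $n$. We have not determined the gradient rate for $d\ge2$ when the control dimension is fixed.
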